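\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\tcbset{boxrule=0pt,colframe=white,sharp corners,left=1mm,right=1mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}

\title{The prior predictive distribution of deep ReLU networks\\ from a single integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a fixed input, the output of a finite ReLU network with Gaussian weights has an exactly known law: an atom at the origin plus a mixture of Meijer-G densities. Noci et al.\ and Zavatone-Veth and Pehlevan proved this by carrying Meijer-G functions through the network layer by layer. We give a self-contained proof of about a page that uses only the definition of these functions. The Gaussian density of the last layer is an integral of imaginary powers of its variance, and each hidden layer multiplies the mean of such a power by an explicit number. Averaging once gives the theorem, with all its constants, for arbitrary depth, widths and weight variances. The same calculation yields the density of linear networks, the moments, and the joint limit of infinite width and depth.
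\end{abstract}

\section{Introduction}

A Gaussian prior on the weights of a neural network induces a distribution on its output, called the \emph{prior predictive distribution}. Under the usual scaling it becomes Gaussian as the hidden layers grow wide \citep{neal,lee,matthews}. At finite width the units of a layer are dependent, and integrating them out takes more work.

For ReLU networks and a single input, this was done by \citet[Theorem~4.3]{noci} and, independently, by \citet{zvp}. The answer is a weighted sum of Meijer-G functions, one for each choice of the numbers of active units in the hidden layers. Both proofs take this sum, or its Fourier transform, as an induction hypothesis. They must therefore follow each of its terms through a ReLU and a Gaussian matrix.

Our starting point is that much less needs to pass from one layer to the next. The output is Gaussian with a random variance $V$, and its density at a given point is a superposition of the numbers $\E[V^{it}]$, $t\in\R$. Adding a layer multiplies each of these numbers by a constant. The Meijer-G functions appear only in the last step, when a product of finite sums is multiplied out.

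\paragraph{Contributions}
The density formula is known, and our contribution is its proof.
\begin{itemize}
\item We prove the full theorem from the chi-square density and Fourier inversion for one explicit function. The proof needs no Meijer-G identity, no spherical coordinates and no prior treatment of linear networks.
\item Along the way we write the density as one integral whose integrand factors over the layers. This form holds for every positively homogeneous activation.
\item We recover the width and depth limits of \citet[Theorem~5.1]{noci} from the same factors. When depth grows at most linearly in width, the integral also gives convergence in total variation.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:background} fixes notation and the two facts we need about the Gamma function. Section~\ref{sec:main} contains the main theorem and its complete proof. Section~\ref{sec:insights} treats moments and limits, with the proof of the limit theorem in Appendix~\ref{app:limit}.

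\section{Related Work}
\label{sec:related}

\citet{noci} argue by induction on the joint density of a layer. Each step splits the law of the post-activations over subsets of units, passes to spherical coordinates, evaluates a radial integral through the Mellin transform of a Meijer-G function, and collects the angular constants. \citet{zvp} first solve linear networks, by Hankel transforms or alternatively by direct integration. They then reach ReLU networks by an induction on characteristic functions, which uses the marginals of the linear solution. \citet{coulson} start from the resulting formula and rewrite it as a Gaussian scale mixture.

The norms of the hidden layers have a separate history. A Gaussian ReLU layer multiplies the squared norm, up to scale, by a chi-square variable with a binomial number of degrees of freedom \citep{als}. \citet{gh}, adapting \citet{cohen}, use this to compute all positive real moments of the norm. Our Lemma~\ref{lem:moments} is their formula with a complex exponent, proved in essentially the same way. The log-normal limit of the norm is due to \citet{haninnica}; see \citet{lnr} for residual networks.

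These results suggest a third route, the shortest we can assemble from the literature. One writes the squared norm of the output as a product of independent factors, conditions on all the numbers of active units, applies the theorem of \citet{springer} on products of Gamma variables, and recovers the density of the vector from that of its norm by polar coordinates. The link with products of Gamma variables is used for linear networks by \citet{hz} and \citet{bassetti}. We share the one-layer chi-square calculation with this route and replace the rest by a single expectation. In particular, we never find the density of a product or of a network norm, and we need only the one-factor case of the Springer--Thompson formula, which is \eqref{eq:inverse} below.

Replacing an exponential by its Mellin integral is a classical device \citep{paris}. \citet{noci} themselves use it inside their induction step, against the Meijer-G density of the preceding layer. The simplification comes from using it only once, under an expectation, and on the line where the random factor has modulus at most one. No density is then needed for any hidden layer, and Fubini's theorem applies immediately.

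\section{Background}
\label{sec:background}

\subsection{Fully Connected Networks}

Fix widths $d_0,d_1,\ldots\geq1$ and an input $\bm x\in\R^{d_0}$ with $\|\bm x\|=1$. Let $\bm W^{(j)}\in\R^{d_{j-1}\times d_j}$ have entries $\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$, independent within and across layers. The pre-activations and post-activations of the ReLU network are
\begin{equation}
\bm f^{(j)}=\bm W^{(j)\top}\bm g^{(j-1)},\qquad
\bm g^{(j)}=\big(\bm f^{(j)}\big)_+,\qquad \bm g^{(0)}=\bm x,
\end{equation}
where $(\cdot)_+$ is the coordinatewise positive part. In a linear network, $\bm g^{(j)}=\bm f^{(j)}$ instead. Any other nonzero input is covered by replacing $\sigma_1$ with $\sigma_1\|\bm x\|$. The columns of $\bm W^{(j)}$ are independent Gaussian vectors, independent of $\bm g^{(j-1)}$, so
\begin{equation}
\label{eq:conditional}
\text{given }\bm g^{(j-1)},\qquad
\bm f^{(j)}\ \stackrel{d}{=}\ \sigma_j\|\bm g^{(j-1)}\|\,\bm\xi,
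\qquad \bm\xi\sim\mathcal N(\bm0,\bm I_{d_j}).
\end{equation}

We write $[d]=\{1,\dots,d\}$. For complex powers of nonnegative numbers we set
\[
0^z=0\quad\text{for every $z$, including $z=0$.}
\]
Then $(uv)^z=u^zv^z$ for all $u,v\geq0$, and $|u^{it}|\leq1$ for real $t$. Also $u^0$ is the indicator of $u>0$. This convention accounts for layers in which no unit is active.

\subsection{Gamma and Meijer-G Functions}

We use Euler's integral $\Gamma(s)=\int_0^\infty u^{s-1}e^{-u}\,du$ in two ways. First, for $r\geq1$ the variable $\frac12\chi_r^2$ has density $u^{r/2-1}e^{-u}/\Gamma(\frac r2)$, so
\begin{equation}
\label{eq:chi}
\E\big[(\tfrac12\chi_r^2)^z\big]=\frac{\Gamma(\frac r2+z)}{\Gamma(\frac r2)}
\qquad(\re z\geq0).
\end{equation}
Second, for $a>0$ the substitution $u=e^v$ gives $\Gamma(a+it)=\int_\R e^{av-e^v}e^{itv}\,dv$. This is the Fourier transform of a Schwartz function. It is therefore integrable in $t$, and Fourier inversion gives the Cahen--Mellin formula
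\begin{equation}
\label{eq:inverse}
u^ae^{-u}=\frac1{2\pi}\int_\R\Gamma(a+it)\,u^{-it}\,dt\qquad(u>0).
\end{equation}

For $w>0$ and $\bm b\in\R^l$, the Meijer-G function is defined by
\begin{equation}
\label{eq:G}
G^{l,0}_{0,l}(w\mid\bm b)=\frac1{2\pi i}\int_{\mathcal L}w^{-s}\prod_{j=1}^l\Gamma(b_j+s)\,ds,
\end{equation}
where $\mathcal L$ is any upward vertical line to the right of all the poles, that is, one on which every $b_j+s$ has positive real part \citep[\S16.17, with $s$ replaced by $-s$]{dlmf}. The integral converges absolutely, since each Gamma factor is bounded and integrable along $\mathcal L$.

\section{Predictive Priors at Finite Width}
\label{sec:main}

We state the results for linear and ReLU networks and then prove them together. Throughout, $\sigma^2=\sigma_1^2\cdots\sigma_l^2$, and densities are evaluated at $\bm y\in\R^{d_l}\setminus\{\bm0\}$.

\paragraph{Linear Networks:} Without an activation, the density is a single Meijer-G function.

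\begin{tcolorbox}
\begin{theorem}
\label{thm:linear}
In a linear network, for every $l\geq1$, the vector $\bm f^{(l)}$ has density
\begin{equation}
\frac{(2^l\pi\sigma^2)^{-d_l/2}}{\prod_{j=1}^{l-1}\Gamma(\frac{d_j}2)}\;
G^{l,0}_{0,l}\left(\frac{\|\bm y\|^2}{2^l\sigma^2}\,\middle|\,0,\frac{d_1-d_l}2,\dots,\frac{d_{l-1}-d_l}2\right).
\end{equation}
\end{theorem}
\end{tcolorbox}

\paragraph{ReLU Networks:} The following is the main theorem of \citet{noci}.

\begin{tcolorbox}
\begin{theorem}
\label{thm:relu}
Let $l\geq2$ and $\mathcal R=[d_1]\times\dots\times[d_{l-1}]$. For $\bm r\in\mathcal R$, put $u^{\bm r}_j=\frac12(r_j-d_l)$. In a ReLU network, the law of $\bm f^{(l)}$ is $q_0\,\delta_{\bm0}+p(\bm y)\,d\bm y$, where
\begin{equation}
\label{eq:main}
p(\bm y)=\sum_{\bm r\in\mathcal R}q_{\bm r}\,
G^{l,0}_{0,l}\left(\frac{\|\bm y\|^2}{2^l\sigma^2}\,\middle|\,0,\bm u^{\bm r}\right)
\end{equation}
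and
\begin{equation}
q_{\bm r}=(2^l\pi\sigma^2)^{-d_l/2}\prod_{j=1}^{l-1}\binom{d_j}{r_j}\frac1{2^{d_j}\Gamma(\frac{r_j}2)},
\qquad
q_0=1-\prod_{j=1}^{l-1}\big(1-2^{-d_j}\big).
\end{equation}
\end{theorem}
\end{tcolorbox}

\paragraph{Hidden Layers:} We follow only the normalized squared norm
\[
T_j=\frac{\|\bm g^{(j)}\|^2}{2^j\sigma_1^2\cdots\sigma_j^2},\qquad T_0=1.
\]
It is bounded by a polynomial in the weights, so all its positive moments are finite.

\begin{tcolorbox}
\begin{lemma}
\label{lem:moments}
For $\re z\geq0$,
\begin{equation}
\label{eq:phi}
\E\big[T_{l-1}^z\big]=\prod_{j=1}^{l-1}\varphi_{d_j}(z),
\qquad\text{where}\quad
\varphi_d(z)=\sum_{r=1}^d\binom dr\frac{\Gamma(\frac r2+z)}{2^d\,\Gamma(\frac r2)}.
\end{equation}
\end{lemma}
\end{tcolorbox}

\begin{proof}
Let $\bm\xi\sim\mathcal N(\bm0,\bm I_d)$. The signs of its coordinates are independent fair coins, independent of the absolute values. Thus exactly $r$ coordinates are positive with probability $2^{-d}\binom dr$, and given this event $\|\bm\xi_+\|^2\sim\chi^2_r$. The case $r=0$ contributes $0^z=0$, so \eqref{eq:chi} gives $\E[(\frac12\|\bm\xi_+\|^2)^z]=\varphi_d(z)$.

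By \eqref{eq:conditional}, given $\bm g^{(j-1)}$ the variable $T_j$ has the law of $T_{j-1}\cdot\frac12\|\bm\xi_+\|^2$ with $d=d_j$. Hence $\E[T_j^z]=\varphi_{d_j}(z)\,\E[T_{j-1}^z]$, and \eqref{eq:phi} follows.
\end{proof}

\paragraph{Output Layer:} It remains to average one Gaussian density.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Put $T=T_{l-1}$, $a=d_l/2$ and $K=2^l\sigma^2$. By \eqref{eq:conditional}, the law of $\bm f^{(l)}$ given $T$ is $\mathcal N(\bm0,\frac12KT\bm I)$. The event $T=0$ therefore contributes an atom at the origin. By the lemma at $z=0$, its mass is $1-\prod_j\varphi_{d_j}(0)=q_0$.

When $T>0$, we apply \eqref{eq:inverse} with $u=w/T$, where $w=\|\bm y\|^2/K$. The conditional density at $\bm y$ becomes
\begin{equation}
\label{eq:gaussian}
(\pi KT)^{-a}e^{-w/T}
=\frac{(\pi K)^{-a}}{2\pi}\int_\R w^{-a-it}\,\Gamma(a+it)\,T^{it}\,dt.
\end{equation}
The right side vanishes when $T=0$, so its expectation is the density $p(\bm y)$ of the rest of the law. Since $|T^{it}|\leq1$ and $\Gamma(a+it)$ is integrable, we may take the expectation inside. The lemma at $z=it$ gives
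\begin{equation}
\label{eq:single}
\boxed{\;p(\bm y)=\frac{(\pi K)^{-a}}{2\pi}\int_\R w^{-a-it}\,\Gamma(a+it)\prod_{j=1}^{l-1}\varphi_{d_j}(it)\,dt.\;}
\end{equation}
Now multiply out the product and set $s=a+it$, so that $\frac{r_j}2+it=u_j^{\bm r}+s$. The term indexed by $\bm r\in\mathcal R$ is
\[
q_{\bm r}\cdot\frac1{2\pi i}\int_{\re s=a}w^{-s}\,\Gamma(s)\prod_{j=1}^{l-1}\Gamma(u_j^{\bm r}+s)\,ds.
\]
The arguments of the Gamma functions have real parts $a$ and $r_j/2$, all positive. By the definition \eqref{eq:G}, this term equals $q_{\bm r}\,G^{l,0}_{0,l}(w\mid0,\bm u^{\bm r})$.
\end{proof}

The activation entered the derivation of \eqref{eq:single} only through its homogeneity and the value of $\varphi_d$. So \eqref{eq:single} holds for every coordinatewise activation $\psi$ with $\psi(cu)=c\psi(u)$ for $c\geq0$, such as the leaky ReLU, once we put $\varphi_d(z)=\E[(\frac12\|\psi(\bm\xi)\|^2)^z]$.

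\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $\psi$ to be the identity. Then $\varphi_d(z)=\Gamma(\frac d2+z)/\Gamma(\frac d2)$ by \eqref{eq:chi}. There is no atom because $\varphi_d(0)=1$, and \eqref{eq:single} with $s=a+it$ is the stated density. For $l=1$ the products are empty.
\end{proof}

\section{Consequences for the Prior Predictive Distribution}
\label{sec:insights}

Consider a ReLU network of depth $L\geq2$ with hidden widths $m$ and one output. Let $\sigma_1^2=1$ and $\sigma_j^2=2/m$ for $j\geq2$. The conditional variance of the output is $V=(4/m)^{L-1}T_{L-1}$. Lemma~\ref{lem:moments} and its proof give
\begin{equation}
\label{eq:V}
\E[V^z]=\big(\E[S^z]\big)^{L-1},
\qquad S=\frac1m\sum_{n=1}^m2(\xi_n)_+^2,
\end{equation}
where the $\xi_n$ are independent standard Gaussians. Each summand $2(\xi_n)_+^2$ has mean $1$ and variance $5$. The odd moments of the output vanish by symmetry, and for integers $k\geq1$,
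\begin{equation}
\label{eq:even}
\E\big[(f^{(L)})^{2k}\big]=(2k-1)!!\,\E[V^k].
\end{equation}

\subsection{Infinite Width and Depth}

\begin{tcolorbox}
\begin{theorem}
\label{thm:limit}
Suppose that $m\to\infty$ and $L/m\to\tau\in[0,\infty]$. If $\tau<\infty$, let $X\sim\mathcal N(0,1)$ and $\log Y\sim\mathcal N(-\frac54\tau,\frac54\tau)$ be independent, so that $Y=1$ when $\tau=0$. Then for every integer $k\geq1$,
\begin{equation}
\E\big[(f^{(L)})^{2k}\big]\longrightarrow\E\big[(XY)^{2k}\big]=(2k-1)!!\;e^{\frac52\tau k(k-1)},
\end{equation}
and the law of $f^{(L)}$ converges to that of $XY$ in total variation. If $\tau=\infty$, then $\E[(f^{(L)})^{2k}]\to\infty$ for every $k\geq2$.
\end{theorem}
\end{tcolorbox}

The proof, in Appendix~\ref{app:limit}, is a Taylor expansion of $S^z$ about $S=1$. Depth $L=c+\gamma m^\beta$ with $\gamma>0$ corresponds to $\tau=0$, $\gamma$ or $\infty$ according as $\beta<1$, $\beta=1$ or $\beta>1$. These are the three cases of \citet[Theorem~5.1]{noci}. For $\beta=1$ that theorem asserts only convergence of moments. The log-normal limit in law behind the stronger conclusion is due to \citet{haninnica}.

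\subsection{Depth and Heavy Tails}

Since $\E[S]=1$ and $\E[S^2]=1+5/m$, equations \eqref{eq:V} and \eqref{eq:even} show that the output has variance $1$ and kurtosis $3(1+5/m)^{L-1}$ at every width and depth. This is the expression found by \citet{noci}.

\section{Discussion}

The finite-width prior rests on two facts: a homogeneous Gaussian layer multiplies the mean of any power of the norm by a constant, and a Gaussian density is an integral of such powers. One function $\varphi_d$ thus describes a hidden layer completely. Its value at zero gives the atom, its values at the positive integers give the moments, and its values on the imaginary axis give the density. The unexpanded formula \eqref{eq:single} is also the more compact one, with $d_1+\dots+d_{l-1}$ summands in place of the $d_1\cdots d_{l-1}$ terms of \eqref{eq:main}.

Like the theorem it proves, the argument concerns one input and a network without biases. A bias makes the recursion for the variance affine, and several inputs replace the norm by a Gram matrix. In both cases the scalar factorization of Lemma~\ref{lem:moments} is lost.

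\begin{thebibliography}{99}

\bibitem[Allen-Zhu et al.(2019)]{als}
Z.~Allen-Zhu, Y.~Li and Z.~Song (2019).
A convergence theory for deep learning via over-parameterization.
\emph{ICML}. arXiv:1811.03962.

\bibitem[Bassetti et al.(2025)]{bassetti}
F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore and P.~Rotondo (2025).
Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers.
\emph{Journal of Machine Learning Research} 26. arXiv:2406.03260.

\bibitem[Cohen and Newman(1984)]{cohen}
J.~E.~Cohen and C.~M.~Newman (1984).
The stability of large random matrices and their products.
\emph{Annals of Probability} 12, 283--310.

\bibitem[Coulson and Wells(2026)]{coulson}
D.~A.~Coulson and M.~T.~Wells (2026).
Minimaxity and admissibility of Bayesian neural networks.
arXiv:2604.04673.

\bibitem[G\"urb\"uzbalaban and Hu(2021)]{gh}
M.~G\"urb\"uzbalaban and Y.~Hu (2021).
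Fractional moment-preserving initialization schemes for training deep neural networks.
\emph{AISTATS}. arXiv:2005.11878.

\bibitem[Hanin and Nica(2020)]{haninnica}
B.~Hanin and M.~Nica (2020).
Products of many large random matrices and gradients in deep neural networks.
\emph{Communications in Mathematical Physics} 376, 287--322. arXiv:1812.05994.

\bibitem[Hanin and Zlokapa(2023)]{hz}
B.~Hanin and A.~Zlokapa (2023).
Bayesian interpolation with deep linear networks.
\emph{PNAS} 120. arXiv:2212.14457.

\bibitem[Lee et al.(2018)]{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein (2018).
Deep neural networks as Gaussian processes. \emph{ICLR}.

\bibitem[Li et al.(2021)]{lnr}
M.~Li, M.~Nica and D.~M.~Roy (2021).
The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization.
\emph{NeurIPS}. arXiv:2106.04013.

\bibitem[Matthews et al.(2018)]{matthews}
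A.~G.~de~G.~Matthews, J.~Hron, M.~Rowland, R.~E.~Turner and Z.~Ghahramani (2018).
Gaussian process behaviour in wide deep neural networks. \emph{ICLR}.

\bibitem[Neal(1996)]{neal}
R.~M.~Neal (1996).
\emph{Bayesian Learning for Neural Networks}. Springer.

\bibitem[Noci et al.(2021)]{noci}
L.~Noci, G.~Bachmann, K.~Roth, S.~Nowozin and T.~Hofmann (2021).
Precise characterization of the prior predictive distribution of deep ReLU networks.
\emph{NeurIPS}. arXiv:2106.06615.

\bibitem[Olver et al.(2010)]{dlmf}
F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert and C.~W.~Clark, editors (2010).
\emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Paris and Kaminski(2001)]{paris}
R.~B.~Paris and D.~Kaminski (2001).
\emph{Asymptotics and Mellin--Barnes Integrals}. Cambridge University Press.

\bibitem[Springer and Thompson(1970)]{springer}
M.~D.~Springer and W.~E.~Thompson (1970).
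The distribution of products of beta, gamma and Gaussian random variables.
\emph{SIAM Journal on Applied Mathematics} 18, 721--737.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zvp}
J.~A.~Zavatone-Veth and C.~Pehlevan (2021).
Exact marginal prior distributions of finite Bayesian neural networks.
\emph{NeurIPS}. arXiv:2104.11734.

\end{thebibliography}

\appendix

\section{Proof of the Width and Depth Limit}
\label{app:limit}

We prove Theorem~\ref{thm:limit}. Nothing here is used in Section~\ref{sec:main}.

\paragraph{1. One layer.}
Fix $z$ with $\re z\geq0$ and an even integer $N\geq\max(4,\re z)$. There is a constant $C$, depending only on $z$ and $N$, such that for all $v\geq0$,
\begin{equation}
\label{eq:taylor}
\Big|v^z-1-z(v-1)-\tfrac12z(z-1)(v-1)^2\Big|\leq C\big(|v-1|^3+|v-1|^N\big).
\end{equation}
For $|v-1|\leq\frac12$ this is Taylor's theorem. For $|v-1|>\frac12$, each term on the left is bounded by a constant times $|v-1|^N$.

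The variable $S-1$ is an average of $m$ independent, identically distributed, centered variables with finite moments. For a fixed even $n$, expand $\E[(S-1)^n]$ as a sum over $n$-tuples of indices. A tuple contributes only if no index occurs in it exactly once, and there are $O(m^{n/2})$ such tuples. Hence $\E[(S-1)^n]=O(m^{-n/2})$. In particular,
\[
\E|S-1|^3\leq\big(\E[(S-1)^4]\big)^{3/4}=O(m^{-3/2}).
\]
Put $v=S$ in \eqref{eq:taylor} and use $\E[S-1]=0$ and $\E[(S-1)^2]=5/m$. This gives
\begin{equation}
\label{eq:expansion}
\E[S^z]=1+\frac{5z(z-1)}{2m}+O(m^{-3/2}).
\end{equation}
For real $z\in(0,1]$, an equivalent first-order expansion appears in \citet{gh}.

\paragraph{2. Moments.}
If $\tau<\infty$, then \eqref{eq:V} and \eqref{eq:expansion} give, for each fixed $z$ with $\re z\geq0$,
\begin{equation}
\label{eq:limit}
\E[V^z]\longrightarrow e^{\frac52\tau z(z-1)}=\E[Y^{2z}].
\end{equation}
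Taking $z=k$ and using \eqref{eq:even} proves the convergence of moments. If $\tau=\infty$ and $k\geq2$, then \eqref{eq:expansion} gives $\E[S^k]\geq1+1/m$ for large $m$. Thus $\E[V^k]\geq1+(L-1)/m\to\infty$.

\paragraph{3. Total variation.}
Let $\tau<\infty$. With $a=\frac12$ and $KT=2V$, the expectation of \eqref{eq:gaussian} gives the density of the non-atomic part of the law of $f^{(L)}$:
\[
p_m(y)=\frac1{2\pi^{3/2}|y|}\int_\R\Gamma(\tfrac12+it)\,(y^2/2)^{-it}\,\E[V^{it}]\,dt
\qquad(y\neq0).
\]
Since $XY$ is conditionally Gaussian with variance $Y^2$, its density $p_\infty$ is given by the same formula with $Y^2$ in place of $V$. We have $|\E[V^{it}]|\leq1$, so \eqref{eq:limit} at $z=it$ and dominated convergence show that $p_m(y)\to p_\infty(y)$ for every $y\neq0$.

We finish with Scheff\'e's argument. For every Borel set $B$,
\[
\Prob(XY\in B)-\Prob(f^{(L)}\in B)\leq\int_\R\big(p_\infty(y)-p_m(y)\big)_+\,dy.
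\]
Applying this also to the complement of $B$ bounds the absolute value of the left side by the same integral. The integrand tends to zero almost everywhere and is dominated by $p_\infty$, so the integral tends to zero. \qed

\end{document}
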